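# Exponential Lower Bounds for Affine Reductions from MAP Estimation to the Independent Set LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanghavi, Shah and Willsky reduced MAP estimation to the max-weight independent set (MWIS) problem, and gave message-passing algorithms for MWIS whose guarantees need a tight LP relaxation. We ask whether a better reduction could supply this tightness. We consider all reductions in which the graph is fixed, the node weights are affine in the model parameters, and the LP value equals the MAP value up to an affine offset.

First, we show that the smallest such reduction for the $n\times n$ assignment problem has $2^{\Theta(n)}$ nodes. We then prove a dichotomy for binary models built from unary terms and nonnegative multiples of one supermodular factor. If the factor has a graph-cut gadget, linear size suffices. Otherwise some topologies on $n$ variables need $2^{\Omega(n)}$ nodes. The second case occurs at order four, and for $2\times2$ factors with attractive pairwise terms on an $L\times L$ grid it gives optimal size $2^{\Theta(L)}$.

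The lower bounds also hold for value-preserving affine reductions to minimum cut. All of these problems have linear programs of polynomial size.

## I. Introduction

A MAP estimation problem asks for the configuration that maximizes a sum of factors. Sanghavi, Shah and Willsky [1] turned every such problem on finite domains into an MWIS problem. Their graph depends only on the structure of the model, and their node weights are factor values plus a constant. They also analyzed two message-passing algorithms for MWIS. Max-product, started from zero messages, can decide every node only if the LP relaxation is tight. Their convergent algorithm is proved correct on bipartite graphs with a unique optimum. They closed by asking how powerful the resulting method is for general estimation problems.

Their particular graph often has a loose LP, but this alone says little. Another reduction could add hidden variables, condition on part of the model, or encode all the variables jointly. With exponentially many nodes one can always reach a bipartite graph. The question is therefore how many nodes are needed.

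Most earlier negative results concern reductions that work one factor at a time. Supermodular factors of order three have graph-cut gadgets [2], while Živný, Cohen and Jeavons [3] found factors of order four that have none. Iwamasa [4] studied gadgets that represent a variable by several nodes. Following Jebara [5], Weller and Jebara [6] examined the graph of [1] under reparameterization and pruning. They showed that supermodularity yields a bipartite graph at order three, but need not do so at higher orders. These results do not bound the size of a global reduction.

Global affine reductions are the subject of extended formulations [7], [8]. General LP lower bounds cannot help here, because our problems have small LPs. The closest result we know is by Fiorini and Pashkovich [9], who proved an exponential bound for expressing bipartite matching by uncapacitated flows. That is a different class of LPs. To our knowledge, no superpolynomial bound was known for affine reductions from our problems to minimum cut or to the MWIS LP.

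### A. Our contributions

In Section II we define the reductions, and restate them as optimization over a family of sets closed under union and intersection.

In Section III we show that the assignment problem needs $2^{\Theta(n)}$ nodes. Max-product applied directly to this problem finds the optimum whenever it is unique [10]. Passing through MWIS by an affine reduction can thus cost max-product an exponential factor in size.

In Section IV we treat supermodular factors. On suitable dense topologies, we show that affine reductions of subexponential size exist only if the factor has a gadget. This turns the obstruction of [3] into an exponential lower bound for all affine reductions.

In Section V we apply this to image grids, where every variable lies in a bounded number of factors.

## II. Affine Reductions, and their Lattice Form

A *model family* is a finite set of configurations $y$ with real features $f_1,\dots,f_k$. Each feature has a parameter $t_j$ that ranges over either $[-1,1]$ or $[0,1]$. The MAP value is
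$$\mathsf{OPT}(t)=\max_y\sum_j t_jf_j(y).$$
For a graph $G=(V,E)$ with real node weights $w$, let $\mathsf{LP}(G,w)$ be the maximum of $w\cdot x$ over $x\in[0,1]^V$, subject to $x_u+x_v\le1$ on every edge.

An *LP reduction* of size $N$ consists of an $N$-node graph $G$ and affine maps $w(t)$, $b(t)$ such that
$$\mathsf{LP}(G,w(t))=\mathsf{OPT}(t)+b(t)\quad\text{for all }t. \tag{1}$$
The coefficients of $w$ and $b$ are arbitrary reals. Nothing is assumed about the structure of $G$ or the time needed to build it.

This definition covers both algorithms of [1]. Suppose that $w(t)$ is positive and affine, and that the MWIS weight is $\mathsf{OPT}(t)+b(t)$. If $G$ is bipartite, the LP is tight and (1) holds. Suppose instead that, for a dense set of $t$, max-product from zero messages converges to an estimate 0 or 1 at every node. By [1, Theorem V.1], every LP optimum equals such a converged estimate. So (1) holds on the dense set, and everywhere by continuity.

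### Properties of lattice forms

A *lattice* is a nonempty family $\mathcal L$ of subsets of a finite set $Q$ that is closed under union and intersection. A function $\xi$ on $\mathcal L$ is *modular* if $\xi(J)$ is a constant plus a sum of weights of the elements of $J$. Then $\xi(J\cup K)+\xi(J\cap K)=\xi(J)+\xi(K)$, which gives the following fact.

> **(M)** The maximizers of a modular function are closed under union and intersection. So are its minimizers.

A *lattice form* of size $|Q|$ is an identity
$$\mathsf{OPT}(t)=\max_{J\in\mathcal L}\sum_j t_j\xi_j(J) \tag{2}$$
in which every $\xi_j$ is modular. Both sides are positively homogeneous, so (2) extends to all positive multiples of admissible $t$.

The next lemma uses the doubling of Nemhauser and Trotter [11] and the standard link between cuts and closed sets [12].

**Lemma II.1.** An LP reduction of size $N$ gives a lattice form of size $2N$. A lattice form of size $s$ gives an LP reduction of size at most $2s$, with a bipartite graph and positive weights.

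*Proof.* Consider pairs $(S,T)$ of node sets such that every neighbor of a node of $S$ lies in $T$. They form a lattice $\mathcal L_0$ on two copies of $V$. Each pair gives a feasible point $x=(\mathbf 1_S+\mathbf 1-\mathbf 1_T)/2$. Extreme points of the LP are half-integral [11], and each arises from $S=\{x=1\}$, $T=\{x=0\}$. Hence (1) reads
$$\mathsf{OPT}(t)=\max_{J\in\mathcal L_0}\Big[\xi_0(J)+\sum_jt_j\xi_j(J)\Big] \tag{3}$$
with modular $\xi_0,\xi_j$. At $t=0$ we get $\max\xi_0=0$. Let $\mathcal L$ be the lattice of maximizers of $\xi_0$. For small $t$ the maximum in (3) is attained in $\mathcal L$. This proves (2) for small $t$, and so for all $t$.

Conversely, delete the elements that lie in all members of $\mathcal L$ or in none. Say that $v$ *implies* $u$ if every member containing $v$ contains $u$. The elements implied by $v$ form the smallest member containing $v$. Thus $\mathcal L$ consists of exactly the sets closed under implication.

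Create nodes $v^+,v^-$ for each element, and join $v^+$ to $u^-$ whenever $v$ implies $u$, including $u=v$. Let $\omega_v(t)$ be the weight of $v$ in (2). Give $v^+$ weight $C+\omega_v(t)$ and $v^-$ weight $C$, where $C>\max_t\sum_v|\omega_v(t)|$. Every MWIS contains one node of each pair. The independent sets with this property correspond to the members of $\mathcal L$, which gives (1). ∎

Our lower bounds use only the lattice form, so they also apply to minimum cut. Suppose a network has $N$ nodes and arcs in total, nonnegative affine capacities, and minimum cut value $b(t)-\mathsf{OPT}(t)$. Take the lattice whose members consist of the source side $S$ of a cut and any set of arcs inside $S$. The capacity of the chosen arcs, minus the capacity of all arcs with tail in $S$, is modular. Its maximum is minus the minimum cut value, so we again obtain (3).

**Lemma II.2.** If two functions of $t$ have lattice forms of sizes $s_1,s_2$, their sum has one of size at most $s_1+s_2$. Their maximum has one of size at most $s_1+s_2+1$.

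*Proof.* Take disjoint ground sets, and assume as above that $\emptyset,Q_i\in\mathcal L_i$. For the sum use all sets $J_1\cup J_2$. For the maximum add an element $u$, and use the sets $J_1$ and $Q_1\cup\{u\}\cup J_2$. Keep the constant of $\xi_j^{(1)}$, and give $u$ the weight $\xi_j^{(2)}(\emptyset)-\xi_j^{(1)}(Q_1)$. ∎

In the lower bounds we add to $Q$ an element $\top$ that lies in every member and an element $\bot$ that lies in none. Thus $|Q|=2N+2$. A *link* is a pair $e=(u,v)$ such that $v$ implies $u$. A member $J$ *cuts* $e$ if $u\in J$ and $v\notin J$.

**Lemma II.3.** If $\xi$ is modular and nonnegative on $\mathcal L$, there are masses $\mu_e\ge0$ on the links such that
$$\xi(J)=\sum_{e\text{ cut by }J}\mu_e\qquad\text{for all }J\in\mathcal L.$$

*Proof.* Consider the vectors $z\in\mathbb R^Q$ with $z_\top=1$, $z_\bot=0$ and $z_u\ge z_v$ for all links. For $0<\tau\le 1$ the set $\{z\ge\tau\}$ is closed under implication, contains $\top$ and omits $\bot$. It therefore lies in $\mathcal L$. The vector $z$ is the average of the indicators of these sets, so the affine extension of $\xi$ is nonnegative at $z$. By Farkas' lemma, $\xi$ is a nonnegative combination of the differences $z_u-z_v$ and the constant $1=z_\top-z_\bot$. ∎

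We also use a standard deletion argument, familiar from [13].

**Lemma II.4.** Let $R_1,\dots,R_k$ be subsets of a finite set $X$, and let $\tau>0$. There is $A\subseteq X$ with $|X\setminus A|<k\tau$ such that each $R_i\cap A$ is empty or has at least $\tau$ points.

*Proof.* Start with $A=X$. While some $R_i\cap A$ is nonempty and has fewer than $\tau$ points, delete it from $A$. Each index is used at most once. ∎

## III. The Assignment Problem

Here the configurations are the permutations $\pi$ of $\{1,\dots,n\}$, and
$$\mathsf{OPT}(\theta)=\max_\pi\sum_i\theta_{i\pi(i)},\qquad \theta\in[-1,1]^{n\times n}.$$

**Theorem III.1.** For $n\ge3$, every LP reduction for the assignment problem satisfies
$$2N+2\ \ge\ n^{-4}\exp\Big(\tfrac1{18}\big\lfloor\tfrac{n-1}{72}\big\rfloor\Big).$$
There is a bipartite LP reduction of size $2^{O(n)}$.

In polyhedral terms, the doubly stochastic matrices are not an affine image of any face of an MWIS LP polytope of subexponential dimension.

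The proof takes the union of the lattice members that encode many permutations. If $Q$ is small, each row of the matrix encoded by this union depends essentially only on which columns those permutations give to that row. The rows then cannot coordinate, and they overload a column. We need the following estimate, which is proved after the theorem.

**Lemma III.1.** Let $R$ be a set of perfect matchings of $K_{k,k}$. Suppose at least $1/9$ of the two-edge matchings lie in no member of $R$. Then $|R|\le k!\,\exp(-\lfloor k/72\rfloor/18)$.

*Proof of Theorem III.1.* For the upper bound, maximize over the set of columns given to the first $\lfloor n/2\rfloor$ rows, and add the values of the two remaining problems. A linear function of $\theta$ has a lattice form of size zero. Lemma II.2 gives sizes $s(n)\le2^n(2s(\lceil n/2\rceil)+1)$, so $s(n)=2^{O(n)}$.

For the lower bound, take a lattice form with modular functions $\xi_{ij}$. Identity (2) holds in every direction $\theta$, so the matrices $\xi(J)$ have the same convex hull as the permutation matrices. Thus each $\xi(J)$ is doubly stochastic, and the matrix of each permutation $\pi$ equals $\xi(J_\pi)$ for some $J_\pi\in\mathcal L$.

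Put $\rho=1/(n^4|Q|)$. By Lemma II.4 there is a set $A$ of permutations such that each set
$$R(u,i,j)=\{\pi\in A:\ \pi(i)=j,\ u\in J_\pi\}$$
is empty or has at least $\rho\,(n-1)!$ members. Fewer than $(n-3)!$ permutations are deleted, so every three-edge matching extends to a member of $A$. Define
$$T_{ij}=\bigcup\{J_\pi:\ \pi\in A,\ \pi(i)=j\}.$$
By (M), $\xi_{ij}(T_{ij})=1$, and $\xi_{ij}(T_{ij'})=0$ for $j'\ne j$. Fix masses $\mu^{ij}$ for $\xi_{ij}$ from Lemma II.3.

Suppose the claimed bound fails. Then $\rho>\exp(-\lfloor(n-1)/72\rfloor/18)$. By Lemma III.1, every nonempty $R(u,i,j)$ covers more than $8/9$ of the two-edge matchings that avoid row $i$ and column $j$.

Choose distinct rows $i_1,i_2,i_3$ and distinct columns $j_1,j_2,j_3$ uniformly at random. Let the matchings $M_1,M_2,M_3$ send $(i_1,i_2,i_3)$ to
$$(j_2,j_1,j_3),\qquad(j_1,j_2,j_3),\qquad(j_1,j_3,j_2)$$
respectively. Note that $M_s$ sends $i_s$ to $j_2$. Let $S_s$ be the set of columns that the three matchings give to row $i_s$. These sets have sizes $2,3,2$. Put
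$$U=\bigcup\{J_\pi:\ \pi\in A\text{ extends }M_1,M_2\text{ or }M_3\},\qquad W_s=\bigcup_{j\in S_s}T_{i_sj}.$$
All these sets lie in $\mathcal L$, and $U\subseteq W_s$.

Fix $s$ and write $i=i_s$. The modular function $\sum_{j\in S_s}\xi_{ij}$ attains its maximum 1 at each $T_{ij}$ with $j\in S_s$, and hence at $W_s$. Given $i$ and $S_s$, the column $j_2$ is uniform in $S_s$. Therefore
$$\mathbb E\,\xi_{ij_2}(W_s)=1/|S_s|. \tag{4}$$

Now let $e=(u,v)$ have $\mu^{ij_2}_e>0$ and be cut by $W_s$. Then $e$ is cut by some $T_{ij}$ with $j\in S_s$. This makes $\xi_{ij_2}(T_{ij})$ positive, so $j=j_2$. Also $v\notin U$. Hence $U$ cuts $e$ whenever some member of $R(u,i,j_2)$ extends $M_s$.

Condition on $(i,j_2)$. The links cut by $T_{ij_2}$ are then fixed, have total mass 1, and each has a nonempty set $R(u,i,j_2)$. The other two edges of $M_s$ form a uniformly random two-edge matching avoiding $i$ and $j_2$. So the expected mass of those links for which no member of $R(u,i,j_2)$ extends $M_s$ is less than $1/9$. With (4), this gives
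$$\mathbb E\,\xi_{i_sj_2}(U)>1/|S_s|-1/9.$$
Summing over $s$, column $j_2$ of $\xi(U)$ has expected sum greater than $\frac12+\frac13+\frac12-\frac13=1$. This is impossible, since $\xi(U)$ is doubly stochastic. ∎

*Proof of Lemma III.1.* Call a two-edge matching forbidden if it lies in no member of $R$. Let $h=\lfloor k/72\rfloor$. For a pair of rows, consider the fraction of ordered column pairs that are forbidden for it. By averaging, there are $h$ disjoint row pairs whose fractions satisfy $\varepsilon_1+\dots+\varepsilon_h\ge h/9$.

Expose a uniform perfect matching on these row pairs in turn. At each step, at most a fraction $4h/k\le1/18$ of the column pairs contain a used column. Step $s$ therefore produces a forbidden matching with conditional probability at least $\varepsilon_s-1/18$. The probability that no step does so is at most $\exp(-\sum_s(\varepsilon_s-1/18))\le e^{-h/18}$. ∎

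## IV. Supermodular Factors

We now turn to the models for which graph cuts are most often used. Let $\Omega=\{0,1\}^r$ with $r\geq 2$. Let $\phi:\Omega\to\mathbb R$ be *supermodular*, meaning that $\phi(\sigma\vee\sigma')+\phi(\sigma\wedge\sigma')\ge\phi(\sigma)+\phi(\sigma')$. Fix $m$ *blocks*, each an ordered $r$-tuple of distinct variables among $y_1,\dots,y_n$. The model family is
$$\mathsf{OPT}(\theta,\lambda)=\max_{y\in\{0,1\}^n}\Big[\theta\cdot y+\sum_B\lambda_B\,\phi(y_B)\Big], \tag{5}$$
with $\theta\in[-1,1]^n$ and $\lambda\in[0,1]^m$.

A function $\psi$ on $\Omega$ is a *cut function* if $\psi(\sigma)=\max_hP(\sigma,h)$. Here $h$ is a vector of hidden binary variables, and $P$ is a quadratic polynomial whose product terms have nonnegative coefficients. This is the usual notion of a graph-cut gadget.

Let $\delta$ be the distance in maximum norm from $\phi$ to the set of cut functions. Let $\kappa$ be the largest change in $\phi$ caused by flipping one argument.

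**Theorem IV.1.** Fix a supermodular $\phi$.

1. If $\phi$ is a cut function, then (5) has a bipartite LP reduction of size $O(n+m)$.
2. Otherwise $\delta>0$. If any two blocks share at most one variable, then every LP reduction for (5) satisfies
$$2N+2\ \ge\ \frac1{2^{r+1}n}\exp\Big(\frac{\delta}{2^r\kappa}\cdot\frac mn\Big).$$

Two examples show what the bound gives.

**Example IV.1.** Take a $q\times q$ array of points. Use one variable for each row, column, diagonal and antidiagonal, and one block for the four lines through each point. Two blocks share at most one variable. Here $n=6q-2$ and $m=q^2$, so part 2 gives $N\ge2^{\Omega(n)}$. Maximizing over all configurations in Lemma II.2 gives a matching upper bound $2^{O(n)}$. For general $r$, use $r$ directions of lines in $\mathbb Z_q^2$, with $q\ge r$ prime.

**Example IV.2.** Identify vectors in $\{0,1\}^4$ with subsets of $\{1,2,3,4\}$. Let $\phi$ be $0$ on the empty set, $-2$ on singletons, $-3$ on all pairs except $34$, and $-4$ on the remaining sets. This function is supermodular, and $\kappa=2$. Up to a linear function it is the obstruction of [3]. We recall the argument of [3] in order to bound $\delta$.

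Every cut function satisfies the following form of Ingleton's inequality [14]:
$$\psi(12)+\psi(13)+\psi(14)+\psi(23)+\psi(24)\le\psi(1)+\psi(2)+\psi(34)+\psi(123)+\psi(124). \tag{6}$$
To see this, define a map $F$ from sets of left-hand arguments to sets of right-hand arguments.

- Send $\{14\}$ and $\{24\}$ to $\{124\}$, and other singletons to $\{123\}$.
- Send $\{13,23\}$ to $\{34,123\}$, send $\{14,24\}$ to $\{34,124\}$, and send other pairs to $\{123,124\}$.
- Send $\{12,13,14\}$ to $\{1,123,124\}$, send $\{12,23,24\}$ to $\{2,123,124\}$, and send other triples to $\{34,123,124\}$.
- Send a four-element set to $\{2,34,123,124\}$ if it contains $\{12,23,24\}$, and to $\{1,34,123,124\}$ otherwise. Send the empty and full sets to the empty and full sets.

The map $F$ preserves cardinality and inclusion, so $|F(X)\cap F(X')|\ge|X\cap X'|$. Take optimal hidden values at the five left-hand arguments. If a variable, visible or hidden, equals 1 exactly on $X$, set it to 1 exactly on $F(X)$. The visible variables then form the five right-hand arguments. The total of each linear term is unchanged, and the total of each product term does not decrease. This proves (6).

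For $\phi$, the two sides of (6) are $-15$ and $-16$. Hence $\delta\ge1/10$, and part 2 gives $2N+2\ge e^{m/(320n)}/(32n)$.

We will use the following standard facts about supermodular functions [15]. Order the $r$ arguments and switch them from 0 to 1 one at a time. The affine function $\ell$ that agrees with $\phi$ at these $r+1$ points satisfies $\ell\ge\phi$ on $\Omega$. The minimum of these $r!$ functions at $x\in[0,1]^r$ is the expected value of $\phi$ when $x$ is rounded at a uniform threshold.

It follows that (5) is the maximum of $\theta\cdot x+\sum_B\lambda_Bz_B$ subject to $x\in[0,1]^n$ and all the inequalities $z_B\le\ell(x_B)$. This LP has $O(n+m)$ constraints. Theorem IV.1 thus gives an exponential separation between general LPs and the MWIS LP on these models.

### Proof of Theorem IV.1

*Part 1.* Use a separate copy of $P$ for each block. Create an element for each visible variable, each hidden variable and each product term. Let a product element imply its two factors, and take all sets closed under these implications. Give each element its coefficient in the total objective, which is linear in $(\theta,\lambda)$. Product elements have nonnegative weight, so it is optimal to include one whenever both its factors are present. This is a lattice form of size $O(n+m)$, and Lemma II.1 applies.

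*Part 2.* We first check that $\delta>0$, using the device of one hidden variable per pattern from [16]. Given a cut function, choose an optimal $h(\sigma)$ for each $\sigma$. Identify hidden variables that agree for all $\sigma$. We may thus assume that there is one hidden variable for each $Y\subseteq\Omega$, and that the values $\mathbf 1[\sigma\in Y]$ are optimal at $\sigma$. This is a finite system of linear inequalities on the coefficients of $P$, and the function is linear in those coefficients. So the cut functions form a polyhedral cone, which is closed.

Now take a lattice form of (5). Write $\xi_a$ for the modular function multiplying $\theta_a$, and $\Phi_B$ for the one multiplying $\lambda_B$. Let $\xi_B=(\xi_a)_{a\in B}$. Taking $\lambda=0$ and $\theta$ equal to plus or minus a unit vector shows that $0\le\xi_a\le1$.

For $\sigma\in\Omega$, fix an affine function $\ell_\sigma\ge\phi$ as above that agrees with $\phi$ at $\mathbf 0$, $\sigma$ and $\mathbf 1$. Its slopes are at most $\kappa$ in absolute value. In (2), set $\lambda_B=1$, let $\theta_B$ be minus these slopes, and set all other parameters to zero. This gives
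$$\Phi_B(J)\le\ell_\sigma(\xi_B(J))\qquad\text{for all }J\in\mathcal L. \tag{7}$$

For each $y\in\{0,1\}^n$ there is $J_y\in\mathcal L$ with
$$\xi(J_y)=y,\qquad\Phi_B(J_y)=\phi(y_B)\quad\text{for all }B. \tag{8}$$
Indeed, take all $\lambda_B=1$ and $\theta=s(2y-\mathbf 1)$. For large $s$, a maximizer in (2) has $\xi=y$ and $\sum_B\Phi_B=\sum_B\phi(y_B)$. By (7), equality holds in each term.

Put $\rho=1/(2^{r+1}n|Q|)$. By Lemma II.4 there is $A\subseteq\{0,1\}^n$ such that each set
$$R(u,a,\beta)=\{y\in A:\ y_a=\beta,\ u\in J_y\}$$
is empty or has at least $\rho2^n$ points. Fewer than $2^{n-r}$ points are deleted, so $A$ contains every pattern on every block.

For a block $B=(a_1,\dots,a_r)$, define
$$K_\sigma=\bigcup\{J_y:\ y\in A,\ y_B=\sigma\},\qquad Y_u=\{\sigma\in\Omega:\ u\in K_\sigma\}.$$
Let $C_i=\{\sigma:\sigma_i=1\}$. A *voting rule* is a monotone map $g:2^\Omega\to\{0,1\}$ with $g(\Omega\setminus Y)=1-g(Y)$ for all $Y$. For such a rule, put
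$$K[g]=\{u:\ g(Y_u)=1\}=\bigcup_{Y:\,g(Y)=1}\ \bigcap_{\sigma\in Y}K_\sigma\ \in\ \mathcal L.$$

The following lemma is the only place where the size of $Q$ matters. It says that on some block, voting among the sets $K_\sigma$ has nearly the same effect as voting among the patterns $\sigma$. We prove it after the theorem.

**Lemma IV.1.** Let $\eta=2^r(n/m)\ln(1/\rho)$. There is a block $B$ such that every voting rule $g$ satisfies
$$\sum_{i=1}^r\big|\xi_{a_i}(K[g])-g(C_i)\big|\le\eta.$$

We use this block to build a cut function close to $\phi$. For any monotone $p:2^\Omega\to\{0,1\}$, define
$$\hat p(Y)=\begin{cases}1&\mathbf 0\in Y,\ \mathbf 1\in Y,\\ p(Y)&\mathbf 0\notin Y,\ \mathbf 1\in Y,\\ 1-p(\Omega\setminus Y)&\mathbf 0\in Y,\ \mathbf 1\notin Y,\\ 0&\mathbf 0\notin Y,\ \mathbf 1\notin Y.\end{cases}$$
Then $\hat p$ is a voting rule, and $\hat p(C_i)=p(C_i)$. Set
$$\psi(\sigma)=\max\big\{\Phi_B(K[\hat p]):\ p\text{ monotone},\ p(C_i)=\sigma_i\text{ for all }i\big\}.$$
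The objective is affine in the binary variables $p(Y)$. Monotonicity can be enforced by adding terms $-M\,p(Y)(1-p(Y'))$ for $Y\subset Y'$, with $M$ large. Their product coefficients are positive, so $\psi$ is a cut function.

For every $p$ allowed in this maximum, Lemma IV.1 gives
$$\big|\ell_\sigma(\xi_B(K[\hat p]))-\phi(\sigma)\big|\le\kappa\eta. \tag{9}$$
With (7), this shows that $\psi(\sigma)\le\phi(\sigma)+\kappa\eta$.

For the other direction take $p(Y)=\mathbf 1[\sigma\in Y]$. Then
$$K[\hat p]=(K_{\mathbf 0}\cap K_\sigma)\cup(K_{\mathbf 0}\cap K_{\mathbf 1})\cup(K_\sigma\cap K_{\mathbf 1}).$$
The slack in (7) is modular and nonnegative. By (8), it vanishes at every $J_y$ with $y_B\in\{\mathbf 0,\sigma,\mathbf 1\}$. By (M) it vanishes at $K[\hat p]$. Now (9) gives $\psi(\sigma)\ge\phi(\sigma)-\kappa\eta$.

Hence $\delta\le\kappa\eta$. Substituting the values of $\eta$ and $\rho$ proves part 2. ∎

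*Proof of Lemma IV.1.* Write $\xi_{a,1}=\xi_a$ and $\xi_{a,0}=1-\xi_a$. Fix masses for each $\xi_{a,\beta}$ from Lemma II.3, and let
$$T_{a,\beta}=\bigcup\{J_y:\ y\in A,\ y_a=\beta\}.$$
By (M), $\xi_{a,\beta}(T_{a,\beta})=1$. The links cut by $T_{a,\beta}$ therefore have total mass 1.

Let $e=(u,v)$ be one of these links. Then $R(u,a,\beta)$ is nonempty, so it has density at least $\rho$ in the cube. Call a block $B\ni a$ *bad* for $e$ if some pattern on $B$ with $y_a=\beta$ does not occur in $R(u,a,\beta)$.

The blocks containing $a$ are disjoint outside $a$. If $h$ of them are bad, then $\rho\le(1-2^{1-r})^h$, and so $h\le2^{r-1}\ln(1/\rho)$.

Let $\varepsilon(B,a,\beta)$ be the mass of the links cut by $T_{a,\beta}$ for which $B$ is bad. For each of the $2n$ pairs $(a,\beta)$, its sum over the blocks containing $a$ is at most $2^{r-1}\ln(1/\rho)$. Hence some block $B$ has
$$\sum_{a\in B}\ \sum_{\beta\in\{0,1\}}\varepsilon(B,a,\beta)\le\eta.$$

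Fix this block, a voting rule $g$ and an index $i$. Put $a=a_i$, $\beta=g(C_i)$ and $C=\{\sigma:\sigma_i=\beta\}$. For either value of $\beta$ we have $g(C)=1$ and $g(\Omega\setminus C)=0$.

Let $e=(u,v)$ be cut by $T_{a,\beta}$, and suppose $B$ is not bad for $e$. Then $Y_u\supseteq C$, so $u\in K[g]$. Since $v\notin T_{a,\beta}$, we have $Y_v\subseteq\Omega\setminus C$, so $v\notin K[g]$. Thus $K[g]$ cuts $e$. It follows that
$$|\xi_a(K[g])-\beta|=1-\xi_{a,\beta}(K[g])\le\varepsilon(B,a,\beta).$$
Summing over $i$ completes the proof. ∎

## V. Application: Patch Factors on an Image Grid

Theorem IV.1 needs many blocks per variable. We now show that a bounded number of factors per variable already forces superpolynomial size.

Take an $L\times L$ grid of binary pixels, and call each $2\times2$ square a *patch*. Two pixels are *adjacent* if they share a patch. The *grid family* has the following features:

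- $y_a$ for each pixel, with parameter in $[-1,1]$;
- $\phi$ on each patch, with parameter in $[0,1]$;
- $-\mathbf 1[y_a\ne y_b]$ for each adjacent pair, with parameter in $[0,1]$.

**Theorem V.1.** Let $\phi$ be a supermodular factor of order four that is not a cut function. The smallest LP reduction for the grid family has $2^{\Theta(L)}$ nodes.

Every model in this family is supermodular. The upper bound, however, holds for arbitrary patch factors. So for these reductions, supermodularity saves at most a constant factor in the exponent.

*Proof.* For the upper bound, consider a rectangle of free pixels with sides at most $k$, whose surrounding pixels are fixed. Maximize over the values of its middle row and column. This leaves at most four rectangles, and no patch meets two of them. Lemma II.2 gives $s(k)\le2^{2k}(4s(\lfloor k/2\rfloor)+1)$, so $s(L)=2^{O(L)}$.

For the lower bound, let $q=\lfloor L/7\rfloor$. Place in the grid a $q\times q$ array of copies of the following tile.

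$$\begin{matrix}
3&2&2&2&2&\cdot&4\\
3&2&3&3&4&4&\cdot\\
1&\boxed{3}&\boxed{2}&4&3&1&1\\
\cdot&\boxed{1}&\boxed{4}&2&1&3&\cdot\\
\cdot&4&1&1&2&2&3\\
4&\cdot&\cdot&\cdot&2&\cdot&3
\end{matrix}$$

Within a tile, the pixels with each label are connected. Label 1 continues into the next tile horizontally, label 2 vertically, label 3 diagonally and label 4 antidiagonally. We obtain $6q-2$ disjoint connected *wires*, one for each variable of Example IV.1. The boxed patch of each tile meets the four wires of the corresponding block.

Take a lattice form for the grid family. Let $\Gamma$ be the sum of the modular functions belonging to adjacent pairs within a wire. Setting their parameters to 1 and all others to 0 shows that $\max\Gamma=0$. Let $\mathcal L'$ be the lattice of maximizers of $\Gamma$.

Now give those pairs a common parameter $s$. Put $\theta$ on one pixel of each wire and $\lambda$ on the boxed patches, and set all other parameters to zero. For large $s$, the MAP value is that of Example IV.1, and the maximum in (2) is attained in $\mathcal L'$. So $\mathcal L'$ gives a lattice form for Example IV.1 on the same ground set. The proof of Theorem IV.1 used only such a form, and yields $N\ge2^{\Omega(q)}$. ∎

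## VI. Discussion

The reduction of [1] is small and affine, but its LP need not be tight. For the assignment problem, and for supermodular factors without a gadget on suitable topologies, no reduction has all three properties. An affine reduction of polynomial size for these problems must be paired with something stronger than the edge relaxation of MWIS.

Our bounds concern exact, value-preserving affine reductions. They do not cover graphs chosen after the parameters are seen, reductions that preserve only the maximizer, or approximate reductions. The proofs take unions of exponentially many lattice members, so small errors could accumulate, and an approximate version would need a further idea.

It also remains open whether the bound $2^{\Omega(\sqrt n)}$ of Section V can be raised to $2^{\Omega(n)}$ for other supermodular models of bounded degree on $n$ variables.

## References

[1] S. Sanghavi, D. Shah and A. Willsky, "Message-passing for maximum weight independent set," arXiv:0807.5091, 2008.

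[2] A. Billionnet and M. Minoux, "Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions," *Discrete Appl. Math.*, vol. 12, 1985.

[3] S. Živný, D. A. Cohen and P. G. Jeavons, "The expressive power of binary submodular functions," *Discrete Appl. Math.*, vol. 157, 2009.

[4] Y. Iwamasa, "On a general framework for network representability in discrete optimization," *J. Comb. Optim.*, vol. 36, 2018.

[5] T. Jebara, "MAP estimation, message passing, and perfect graphs," *Proc. UAI*, 2009.

[6] A. Weller and T. Jebara, "On MAP inference by MWSS on perfect graphs," *Proc. UAI*, 2013.

[7] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[8] G. Braun, S. Pokutta and D. Zink, "Inapproximability of combinatorial problems via small LPs and SDPs," *Proc. STOC*, 2015.

[9] S. Fiorini and K. Pashkovich, "Uncapacitated flow-based extended formulations," *Math. Program.*, vol. 153, 2015.

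[10] M. Bayati, D. Shah and M. Sharma, "Max-product for maximum weight matching: convergence, correctness, and LP duality," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] G. L. Nemhauser and L. E. Trotter, "Vertex packings: structural properties and algorithms," *Math. Program.*, vol. 8, 1975.

[12] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Sci.*, vol. 22, 1976.

[13] R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, vol. 19, 1999.

[14] A. W. Ingleton, "Representation of matroids," in *Combinatorial Mathematics and its Applications*, Academic Press, 1971.

[15] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[16] D. A. Cohen, M. C. Cooper and P. G. Jeavons, "An algebraic characterisation of complexity for valued constraints," *Proc. CP*, 2006.
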